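\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\gG}{\mathcal{G}}
\newcommand{\gH}{\mathcal{H}}
\newcommand{\By}{\mathcal{B}_y}
\newcommand{\Bn}{\mathcal{B}_n}
\newcommand{\sL}{\mathcal{L}}
\newcommand{\bi}{\leftrightarrow}

\title{A Short Proof of the Soundness and Completeness\\
of Iterative Graph Expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iterative graph expansion, due to Guo and Zhao, selects confounders by asking
a user for ``primary adjustment sets'', one pair of variables at a time. Their
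main theorem states that correct answers lead only to sufficient adjustment
sets, and that exhaustive answers lead to all the minimal ones. We prove this
from the definitions, for every acyclic directed mixed graph and every order
of queries, using one lemma about paths and two invariants of the algorithm.
Walks, a second notion of blocking and the theory of graph marginalization are
not needed. The printed definition of a primary adjustment set requires two
corrections: the treatment and the outcome must count as blocking vertices,
and the excluded descendants must be theirs rather than those of the queried
pair. Examples with at most five vertices show that the theorem is false
without either correction. The algorithm and the conclusions are unchanged.
\end{abstract}

\noindent\emph{MSC2020:} Primary 62A09; secondary 62D20.\\
\emph{Keywords:} confounder selection, confounding path, district criterion,
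mixed graph.

\section{Introduction}

Suppose we wish to learn the effect of a treatment $X$ on an outcome $Y$ from
observational data by adjusting for a set $S$ of covariates. When the causal
graph is known, the back-door criterion of \citet{pearl1993} tells us whether
$S$ is adequate. The procedure of \citet{guozhao} addresses the more common
situation in which nobody can draw the whole graph. It asks the user how the
direct confounding between two variables could be blocked, adds the answer to
$S$, and repeats until no chain of possibly confounded pairs joins $X$ to $Y$.
Their Theorem~4 asserts that the procedure is \emph{sound} (every reported set
is a sufficient adjustment set) and \emph{complete} (every minimal sufficient
adjustment set is reported).

The original proof has several layers. Unblocked paths are first exchanged for
simple walks that obey a different blocking rule (their Lemma~2). The walks
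are carried to and from a marginal graph (Lemma~3) and turned back into paths
(Theorem~2). This yields a \emph{district criterion} for sufficiency
(Corollary~2), from which follow a result on extending subsets of a minimal
sufficient set (Theorem~3) and finally the main theorem. In this paper we give
a direct proof, which rests on no outside result.

\subsection{Overview of the proof}

Join two vertices of $S\cup\{X,Y\}$ if they are the ends of a confounding arc
that avoids the rest of this set, and call the resulting undirected graph
$\gH(S)$. The district criterion says that $S$ leaves a confounding path open
exactly when $X$ and $Y$ are connected in $\gH(S)$. For one direction, we
label each vertex of an open path by a vertex of $S\cup\{X,Y\}$ that it
reaches along directed edges; consecutive labels are equal or adjacent. For
the other, we splice arcs together one at a time. Only one vertex needs to be
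checked at each splice, and no vertex is ever repeated.

Soundness then holds because a pair that the algorithm has removed is never an
edge of $\gH(S)$. For completeness, we fix a minimal sufficient set $S^*$ and
follow a branch of the search that stays inside $S^*$ and gives up on a pair
only if it is an edge of $\gH(S^*)$.

The ingredients have precedents. The district criterion, the monotonicity of
blocked arcs, and the idea of choosing a minimal primary set inside $S^*$ are
due to \citet{guozhao}. \citet{zhao2024} recasts arguments about walks and
marginalization in a matrix algebra; we know of no other proof of the theorem
itself. Reducing separation to undirected connectivity goes back to the
moralization criterion of \citet{lauritzen1990}. Our labelling is close to the
pruning test of \citet[Chapter~4]{darwiche2009}, and closer still to
\citet[Proposition~6]{delara2021}, who characterize d-separation through
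ancestors along directed paths that avoid the conditioning set. Splicing open
paths is also a classical device; see \citet[Lemma~3.3.1]{spirtes1993}. Our
contribution is to apply these devices to confounding paths directly, which
makes the intermediate theory unnecessary.

\subsection{Other contributions and organization}

First, we correct a definition. If ``primary'' is read exactly as printed by
\citet{guozhao}, both halves of their theorem have counterexamples.
Definition~\ref{def:primary} makes two changes, and we show that neither can
be omitted. We also record what our proof gives under the printed definition.

Second, the completeness argument accounts explicitly for the order of the
queries. Theorem~3 of \citet{guozhao} provides \emph{some} pair at which
progress is possible, whereas the algorithm may select any pair. Our invariant
covers every selection.

Section~\ref{sec:prelim} fixes terminology. The whole proof is in
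Sections~\ref{sec:district} and~\ref{sec:expand}. Section~\ref{sec:examples}
concerns the printed definition, and Section~\ref{sec:discuss} closes with
some remarks.

\section{Preliminaries}\label{sec:prelim}

\subsection{Paths and blocking}

Throughout, $\gG$ is an acyclic directed mixed graph (ADMG): it has a finite
vertex set $V$, directed edges $\to$, bidirected edges $\bi$, and no directed
cycle. Two vertices may be joined by an edge of each kind. If a directed path
of positive length leads from $A$ to $B$, then $A$ is an \emph{ancestor} of
$B$ and $B$ is a \emph{descendant} of $A$.

A \emph{path} is a sequence of consecutive edges, of any kind and orientation,
that repeats no vertex. Its vertices other than the two ends are \emph{inner}.
An inner vertex is a \emph{collider} if both of its edges on the path have an
arrowhead at it, and a \emph{non-collider} otherwise. As usual
\citep{richardson2003}, a path is \emph{open given $S$} if no non-collider is
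in $S$ and every collider is in $S$ or is an ancestor of a vertex in $S$.

\subsection{Confounding paths and adjustment sets}

We follow the terminology of \citet{guozhao}. A \emph{confounding path} has an
arrowhead at each end. A \emph{confounding arc} is a confounding path without
colliders. Fix distinct $X,Y\in V$, and write $\bar S=S\cup\{X,Y\}$.

\begin{definition}
An \emph{adjustment set} for $X$ and $Y$ is a subset of $V\setminus\{X,Y\}$
that contains no descendant of $X$ or $Y$. An adjustment set $S$ is
\emph{sufficient} if no confounding path between $X$ and $Y$ is open given
$S$. It is \emph{minimal sufficient} if, in addition, no proper subset is
sufficient.
\end{definition}

Unless another pair is named, adjustment sets are for $X$ and $Y$. Subsets and
unions of adjustment sets are again adjustment sets.

\section{The district criterion}\label{sec:district}

\begin{definition}
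For $S\subseteq V$, let $\gH(S)$ be the undirected graph on $\bar S$ in which
distinct $A$ and $B$ are adjacent if some confounding arc between them has no
inner vertex in $\bar S$.
\end{definition}

The components of $\gH(S)$ are the districts of the marginal graph on
$\bar S$. This explains the name of the next result, but we will not use it.

\begin{lemma}[District criterion]\label{lem:district}
Let $S\subseteq V\setminus\{X,Y\}$. Some confounding path between $X$ and $Y$
is open given $S$ if and only if $X$ and $Y$ are connected in $\gH(S)$.
\end{lemma}

\begin{proof}
\textbf{`Only if' direction.} Say that $U$ \emph{feeds} $A\in\bar S$ if there
is a directed path from $U$ to $A$, possibly of length zero, whose only vertex
in $\bar S$ is $A$. We first observe:
\begin{equation}\label{eq:feed}
\parbox{0.82\textwidth}{if $U$ feeds $A$, $U'$ feeds $B$, and either $U=U'$
or $U\bi U'$, then $A$ and $B$ are equal or adjacent in $\gH(S)$.}
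\end{equation}
Indeed, let $A\ne B$. If the two directed paths are disjoint, the edge
$U\bi U'$ joins them into the required arc. Otherwise, let $W$ be the last
vertex of the first path that lies on the second. Then $W\notin\bar S$, since
it cannot equal both $A$ and $B$, and the two portions starting at $W$ form
the required arc.

Now let $X=U_0,\dots,U_n=Y$ be the vertices of an open confounding path. From
any non-collider we can follow directed edges of the path forward to a
collider or an end. Hence every $U_i$ is in $\bar S$ or is an ancestor of a
vertex in $\bar S$, and so it feeds some $A_i\in\bar S$. Necessarily $A_0=X$
and $A_n=Y$. If the path contains $U_i\to U_{i+1}$, then $U_i$ is neither an
end nor a collider, so $U_i\notin\bar S$ and $U_i$ feeds $A_{i+1}$ as well as
$A_i$. The case $U_i\leftarrow U_{i+1}$ is symmetric. Thus \eqref{eq:feed}
applies to every edge, directed or bidirected, and shows that $A_i$ and
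$A_{i+1}$ are equal or adjacent. So $X$ and $Y$ are connected in $\gH(S)$.

\medskip\noindent
\textbf{`If' direction.} Let $X=A_0,\dots,A_k=Y$ be a path in $\gH(S)$, and
let $\alpha_i$ be a confounding arc from $A_{i-1}$ to $A_i$ with no inner
vertex in $\bar S$. For $i=1,\dots,k$ we construct a confounding path $\tau_i$
from $X$ to $A_i$ that is open given $S$ and uses only edges of
$\alpha_1,\dots,\alpha_i$. Then $\tau_k$ is the path we need.

Take $\tau_1=\alpha_1$. For $1\le i<k$, follow $\tau_i$ from $X$ to its first
vertex $W$ on $\alpha_{i+1}$, and continue along $\alpha_{i+1}$ to $A_{i+1}$.
This gives a path $\tau_{i+1}$. Since $X$ is not on $\alpha_{i+1}$ and
$A_{i+1}$ is not on $\tau_i$, both pieces have an edge, so the two end
arrowheads are inherited. Every inner vertex other than $W$ keeps its two
edges, so only $W$ needs checking. If $W=A_i$, it is a collider and lies in
$S$. Otherwise $W$ is an inner vertex of $\alpha_{i+1}$, so $W\notin S$, and
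we are done unless $W$ is a collider on $\tau_{i+1}$. In that case the edge of
$\alpha_{i+1}$ on the $A_{i+1}$ side of $W$ points into $W$. As $\alpha_{i+1}$
has no collider, its portion on the other side is a directed path from $W$ to
$A_i\in S$. Hence $\tau_{i+1}$ is open.
\end{proof}

\section{Iterative graph expansion}\label{sec:expand}

\subsection{Primary adjustment sets}

\begin{definition}\label{def:primary}
Let $A,B\in V$ be distinct and let $S'\subseteq V\setminus\{A,B\}$. A set
$C\subseteq V\setminus\{A,B\}$ is \emph{primary} for $A$ and $B$
\emph{relative to $S'$} if
\begin{itemize}
\item[(P1)] $C$ is an adjustment set for $X$ and $Y$, and
\item[(P2)] every confounding arc between $A$ and $B$ has an inner vertex in
$S'\cup C\cup\{X,Y\}$.
\end{itemize}
It is \emph{minimal primary} if no proper subset has these properties.
\end{definition}

\begin{remark}\label{rem:printed}
The definition printed in \citet[Section~5.1]{guozhao} has ``for $A$ and $B$''
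in (P1) and $S'\cup C$ in (P2). The two definitions agree when
$\{A,B\}=\{X,Y\}$. Section~\ref{sec:examples} shows why both changes are
needed for other pairs.
\end{remark}

Two facts follow at once from the definitions. For distinct $A,B\in\bar S$,
\begin{equation}\label{eq:mono}
A,B\text{ non-adjacent in }\gH(S)
\quad\Longrightarrow\quad
A,B\text{ non-adjacent in }\gH(S\cup C)
\end{equation}
for every $C\subseteq V$. If $C\subseteq V\setminus\{A,B\}$ is an adjustment
set, then
\begin{equation}\label{eq:primary}
C\text{ primary for }A,B\text{ relative to }S\setminus\{A,B\}
\iff
A,B\text{ non-adjacent in }\gH(S\cup C).
\end{equation}

\subsection{Soundness and completeness of the algorithm}

We recall \textsc{ConfounderSelect}$(X,Y)$, Algorithm~1 of \citet{guozhao}. A
\emph{state} is a triple $(S,\By,\Bn)$, where $\By$ and $\Bn$ are sets of
unordered pairs of distinct vertices of $\bar S$. The pairs in $\By$ are left
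as possibly confounded, and those in $\Bn$ have been removed. A queue
initially holds $(\emptyset,\emptyset,\emptyset)$. Until the queue is empty, a
state is taken from it and treated as follows.
\begin{enumerate}
\item If the pairs in $\By$ connect $X$ and $Y$, \emph{discard} the state.
\item Otherwise, if the pairs of $\bar S$ outside $\Bn$ do not connect $X$ and
$Y$, \emph{report} $S$.
\item Otherwise, \emph{expand} the state. Select a pair $\pi=\{A,B\}$ of
$\bar S$ outside $\By\cup\Bn$, and obtain from the user a collection of sets
$\sL=\textsc{FindPrimary}(A,B;S\setminus\{A,B\})$. If $\emptyset\in\sL$, queue
the single successor $(S,\By,\Bn\cup\{\pi\})$. If not, queue the successors
\[
(S\cup C,\ \By,\ \Bn\cup\{\pi\})\ \text{ for each }C\in\sL,
\qquad\text{and}\qquad
(S,\ \By\cup\{\pi\},\ \Bn).
\]
\end{enumerate}
A pair is available in step~3, since otherwise step~1 or step~2 would have
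applied. The choice of this pair and the order of the queue are arbitrary.
Each expansion creates finitely many successors, each with one more pair in
$\By\cup\Bn$. The generated states therefore form a finite tree, and the
algorithm stops after treating all of them.

\begin{theorem}[Soundness and completeness]\label{thm:main}
Let $X$ and $Y$ be distinct vertices of an ADMG $\gG$.
\begin{enumerate}
\item If every set returned by \textup{\textsc{FindPrimary}}$(A,B;S')$ is
primary for $A$ and $B$ relative to $S'$, then every reported set is a
sufficient adjustment set for $X$ and $Y$.
\item If, moreover, \textup{\textsc{FindPrimary}}$(A,B;S')$ always includes
all the minimal primary sets for $A$ and $B$ relative to $S'$, then every
minimal sufficient adjustment set for $X$ and $Y$ is reported.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Soundness.} In every generated state,
\begin{equation}\label{eq:sound}
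S\text{ is an adjustment set, and no pair in }\Bn
\text{ is an edge of }\gH(S).
\end{equation}
This is true initially. It passes to successors by (P1), by \eqref{eq:mono}
for the pairs already in $\Bn$, and by \eqref{eq:primary} for a newly added
pair. When $S$ is reported, $X$ and $Y$ are therefore disconnected in
$\gH(S)$, and $S$ is sufficient by Lemma~\ref{lem:district}.

\medskip\noindent
\textbf{Completeness.} Let $S^*$ be a minimal sufficient adjustment set. The
initial state satisfies
\begin{equation}\label{eq:complete}
S\subseteq S^*,\text{ and every pair in }\By
\text{ is an edge of }\gH(S^*).
\end{equation}
Take a deepest state in the tree that satisfies \eqref{eq:complete}. It is not
discarded, because $X$ and $Y$ are disconnected in $\gH(S^*)$ by
Lemma~\ref{lem:district}. Suppose it is expanded at $\pi=\{A,B\}$. Then some
successor satisfies \eqref{eq:complete}:
\begin{itemize}
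\item If $\emptyset\in\sL$, take the only successor.
\item If $\emptyset\notin\sL$ and $\pi$ is an edge of $\gH(S^*)$, take
$(S,\By\cup\{\pi\},\Bn)$.
\item In the remaining case, \eqref{eq:primary} shows that $S^*\setminus S$ is
primary for $A$ and $B$ relative to $S\setminus\{A,B\}$. It contains a minimal
primary set $C$, which belongs to $\sL$. Take $(S\cup C,\By,\Bn\cup\{\pi\})$.
\end{itemize}
This contradicts the choice of the state. Hence its set $S$ is reported. By
soundness $S$ is sufficient, and the minimality of $S^*$ gives $S=S^*$.
\end{proof}

\section{Examples}\label{sec:examples}

This section justifies Definition~\ref{def:primary} and plays no part in the
proof above. In each example, the user returns exactly the minimal primary
sets in the printed sense of Remark~\ref{rem:printed}. The hypotheses of both
halves of the printed theorem therefore hold.

\begin{example}[The treatment must block arcs]\label{ex:block}
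Let $\gG$ have the edges
\[
X\bi Z,\qquad Z\to Y,\qquad X\to Y.
\]
The only sufficient adjustment set is $\{Z\}$, which is also the only answer
to the first query. The pair $\{X,Z\}$ has no primary set. The pair $\{Z,Y\}$
is queried relative to $\emptyset$, and the arc $Z\bi X\to Y$ makes $\{X\}$
its only primary set. So the algorithm reports $\{X,Z\}$, which is not an
adjustment set, and misses $\{Z\}$. If we adopt (P1) but not (P2), it reports
nothing.
\end{example}

Condition (P2) appears to be what \citet{guozhao} intend. In their Section~6,
the algorithm reports $\{E,F\}$ for a graph containing the arcs
$X\leftarrow T\leftarrow O\to F$ and $F\leftarrow O\to T\to X\to I\to Y$.
Neither arc passes through $E$, so this output requires $X$ to block the
second. The next two examples remain valid if we adopt (P2) but not (P1).

\begin{example}[Descendants of the queried pair must be allowed]
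\label{ex:allow}
Let $\gG$ have the edges
\[
X\bi A\bi M\to B\bi Y,\qquad A\to M,\qquad A\to Y,\qquad B\to X.
\]
A sufficient set must contain $A$ and $B$, because of $X\bi A\to Y$ and
$X\leftarrow B\bi Y$. It must then contain $M$, because of the first displayed
path. The set $\{A,B,M\}$ is sufficient, as no path of bidirected edges joins
$X$ and $Y$.

The only answer to the first query is $\{A,B\}$. The pairs $\{X,B\}$ and
$\{A,Y\}$ then receive the answer $\emptyset$, while $\{X,A\}$ and $\{B,Y\}$
have no primary set. Nor does $\{A,B\}$: only $M$ can block $A\bi M\to B$, and
$M$ is excluded as a descendant of $A$. Whatever the order of the queries, $M$
is never added and the chain $X,A,B,Y$ is never broken. Nothing is reported.
\end{example}

\begin{example}[Descendants of the treatment must be excluded]
\label{ex:exclude}
Let $\gG$ have the edges
\[
X\bi Z\bi M,\qquad Z\to Y,\qquad X\to M\to Y.
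\]
Query $\{X,Y\}$, $\{Z,Y\}$ and $\{M,Y\}$ in this order. The answers are
$\{Z\}$, $\{M\}$ and $\emptyset$; the second is permitted because $M$ is not a
descendant of $Z$ or $Y$. All pairs containing $Y$ have now been removed, so
the algorithm reports $\{Z,M\}$, which contains the mediator $M$.
\end{example}

The examples locate three steps in the original argument. The paragraph after
Theorem~3 of \citet{guozhao} drops $X$ and $Y$ from a conditioning set
(Example~\ref{ex:block}). The proof of that theorem treats a subset of the
target as an adjustment set for the queried pair (Example~\ref{ex:allow}). The
proof of soundness takes the working set to be an adjustment set for $X$ and
$Y$ (Example~\ref{ex:exclude}). Whenever these steps are valid, our proof
gives the conclusions under the printed definition too.

\begin{proposition}\label{prop:printed}
Read ``primary'' in the printed sense.
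\begin{enumerate}
\item Under the first hypothesis of Theorem~\ref{thm:main}, if $S$ is
reported, then no confounding path between $X$ and $Y$ is open given
$S\setminus\{X,Y\}$. In particular, every reported adjustment set is
sufficient.
\item Under both hypotheses, a minimal sufficient adjustment set $S^*$ is
reported provided that, whenever $S\subseteq S^*$ and distinct $A,B\in\bar S$
are non-adjacent in $\gH(S^*)$, some subset of $S^*$ is primary for $A$ and
$B$ relative to $S\setminus\{A,B\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
The printed blocking condition implies (P2), so the second half of
\eqref{eq:sound} still holds in every state. Since
$\gH(S)=\gH(S\setminus\{X,Y\})$, Lemma~\ref{lem:district} gives the first
claim. For the second, repeat the proof of completeness with the assumed
subset of $S^*$ in place of $S^*\setminus S$. The reported set is a subset of
$S^*$, hence an adjustment set, so the first claim shows that it is
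sufficient.
\end{proof}

\section{Discussion}\label{sec:discuss}

The proof is short because the algorithm depends on the causal graph only
through the graphs $\gH(S)$ and the descendants of $X$ and $Y$. There is no
need to compare connections across arbitrary marginal graphs. That comparison,
Theorem~2 of \citet{guozhao}, is of independent interest and is not reproved
here.

We end with two remarks. First, the completeness argument uses only primary
sets contained in $S^*$. If the user lists just the minimal primary sets
consisting of observed variables, every minimal sufficient adjustment set
consisting of observed variables is still reported. Second,
Definition~\ref{def:primary} is easy to explain to a user: disregard
confounding that passes through the treatment or the outcome, and never
propose either of them or a variable that they affect. The user need not
decide whether a proposed variable is affected by the other covariates.

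\end{document}
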